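# THE EXPONENT OF κ IN LARGE-UPDATE KERNEL-FUNCTION BASED ALGORITHMS WITH STEPS OF BOUNDED GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [M. El Ghami and T. Steihaug, *RAIRO-Oper. Res.* **44** (2010) 185–205] kernel-function based algorithms for $P_*(\kappa)$ linear complementarity problems were shown to have iteration bounds linear in $\kappa$. We determine how far other step sizes can lower the exponent of $\kappa$. We treat large-update methods with a fixed kernel function, and allow all feasible steps that multiply no variable by more than a fixed constant. The barrier function need not decrease. For every eligible kernel function we construct a problem of dimension $O(\log\kappa)$, with a starting point in the prescribed neighborhood, on which the algorithm cannot terminate unless it takes $\Omega(\kappa)$ consecutive steps whose sizes add up to at most 1. Triangular matrices with positive diagonal behave differently. For them, and for eligible kernel functions with quadratic growth and barrier degree $q$, the best exponent of $\kappa$ is exactly $(q+1)/(2q)$, if factors polynomial in the dimension are ignored.

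**Keywords.** Interior-point, kernel functions, large update, step size, lower bound, handicap, linear complementarity problem.

**Mathematics Subject Classification.** 90C33, 90C51, 90C60.

## 1. Introduction

The subject of this paper is the linear complementarity problem (LCP) of finding $x,s\in\mathbf R^n$ with

$$s=Mx+h,\qquad xs=0,\qquad x,s\ge0, \tag{1.1}$$

where $h\in\mathbf R^n$ and $M$ is a $P_*(\kappa)$ matrix. The least such $\kappa$ is the *handicap* of $M$. It can be exponential in $n$, even for triangular matrices with entries $0,\pm1$ [4].

Kojima *et al.* [8] gave interior-point methods for (1.1) with complexity linear in $\kappa$. Search directions based on kernel functions were developed by Peng *et al.* [11] and Bai *et al.* [2]. El Ghami and Steihaug [6] carried the analysis of [2] over to (1.1); see also Lesaja and Roos [9]. In [6] the step size for linear optimization is essentially divided by $1+2\kappa$, and the iteration bound is multiplied by $1+2\kappa$, whatever the kernel function.

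Two recent results suggest that this factor could be improved. Ma, Végh and Vladu [10] proved that a short-step method reduces the duality gap by a constant factor in $O(n^{9/8}\sqrt{1+\kappa})$ iterations. E.-Nagy and Végh [7] used the ellipsoid method to replace $\kappa$ by the best handicap obtainable through row scaling.

Lower bounds are known in linear optimization, *e.g.* those of Todd and Ye [12], Deza *et al.* [5] and Allamigeon *et al.* [1]. They concern $\kappa=0$. The matrices in [4] make the upper bounds large, which does not imply that many iterations are needed. We know of no published lower bound in terms of $\kappa$ for the algorithm of [6] with freely chosen step sizes.

We study the large-update version of that algorithm with a fixed kernel function. Apart from feasibility, the only restriction on a step is that it multiplies no variable by more than a fixed constant. The step sizes may be chosen with full knowledge of the problem, and they may increase the barrier function. In this setting we prove the following.

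- **General matrices** (Theorem 4.6). For each eligible kernel function there are a problem with $n=O(\log\kappa)$ and an admissible starting point such that every terminating run contains $\Omega(\kappa)$ consecutive steps of total size at most 1. So steps of size $O(1/\kappa)$ are necessary for termination itself.
- **Row-scaled monotone matrices** (Theorems 5.2 and 5.4). Suppose that $M$ becomes monotone when its rows are multiplied by unknown factors in $[1,\chi]$. For eligible kernel functions with quadratic growth and barrier degree $q$, a new step size needs $O((\chi n)^{(q+1)/(2q)})$ iterations per update. For $n\ge C_1\log(\chi n)$, with a constant $C_1$, this is optimal up to a logarithmic factor.
- **Triangular matrices with positive diagonal** (Corollary 5.5). For the same kernel functions, and up to factors polynomial in $n$, the best exponent of $\kappa$ is $(q+1)/(2q)$.

For $q>1$ the last result shows that no triangular example can prove the first. Our example has three groups of variables arranged in a cycle. Under long steps, the recentering of each group pushes the next group away from the central path, and this repeats without end.

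Several tools are borrowed. Repeated folding of an interval appears in Ben-Tal and Nemirovski [3], and repeating coordinates is analogous to the redundant constraints of [5]. A cyclic $3\times3$ matrix whose handicap stays large under row scaling is given in [7, Prop. 1.6]. Weights defined by maximum-product paths are used in [10]. Section 5.1 applies the argument of [2, 6] to a weighted barrier function.

Products, quotients and functions of vectors are taken componentwise. We write $e$ for the all-one vector, $(u)_+=\max\{u,0\}$ and $(u)_-=(-u)_+$.

Section 2 describes the algorithm, and Section 3 collects properties of kernel functions and of steps. Section 4 constructs and analyzes the cyclic problem. Section 5 derives the bounds for row-scaled and triangular matrices, and Section 6 lists what remains open.

## 2. Preliminaries

**Definition 2.1.** Let $\kappa\ge0$. We write $M\in P_*(\kappa)$ if

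$$\sum_i\big(x_i(Mx)_i\big)_-\le(1+4\kappa)\sum_i\big(x_i(Mx)_i\big)_+\qquad\text{for all }x\in\mathbf R^n .$$

The matrices in $P_*(0)$ are called *monotone*. We call $M$ a *$P$-matrix* if every $x\neq0$ has an index $i$ with $x_i(Mx)_i>0$.

**Proposition 2.2** (see Chap. 4 in [8]). *If $M$ is a $P$-matrix, then for every $h$ and every $w>0$ there is a unique pair $x,s>0$ with $s=Mx+h$ and $xs=w$.*

Let $(x,s)$ be strictly feasible, let $\mu>0$, and let $\psi$ be a kernel function (Section 3). Put $v=\sqrt{xs/\mu}$ and $\Psi(v)=\sum_i\psi(v_i)$. The search direction is the unique solution of

$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=-\mu v\psi'(v). \tag{2.1}$$

The scaled directions $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ satisfy $d_x+d_s=-\psi'(v)$ and $d_xd_s=\Delta x\Delta s/\mu$. Figure 1 shows the algorithm. A starting point is *admissible* if it meets the input condition.

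```
Input: a strictly feasible (x,s) and μ > 0 with Ψ(v) ≤ τ
while nμ ≥ ε do                          (outer iteration)
    μ := (1 − θ)μ
    while Ψ(v) > τ do                    (inner iteration)
        solve (2.1) and choose α > 0
        (x,s) := (x,s) + α(Δx,Δs)
```

FIGURE 1. The algorithm of [6].

**Definition 2.3.** A step has *bounded growth*, with constant $\Lambda$, if

$$0<x+\alpha\Delta x\le\Lambda x,\qquad 0<s+\alpha\Delta s\le\Lambda s .$$

Every step with $\alpha|\Delta x|<x$ and $\alpha|\Delta s|<s$ has this property for $\Lambda=2$. This includes the default step of [6], by Lemmas 4.2 and 4.5 there.

Throughout the paper $\psi$, $\theta\in(0,1)$, $\sigma>0$ and $\Lambda\ge2$ are fixed, and all constants may depend on them. We take $\tau=\sigma n\ge1$ and $\epsilon\le1$. An update of $\mu$ multiplies $v$ by $\lambda:=(1-\theta)^{-1/2}>1$.

## 3. Properties of kernel functions and of steps

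A *kernel function* is a function $\psi\in C^3(0,\infty)$ with $\psi(1)=\psi'(1)=0$ and $\psi''>0$ that tends to infinity at $0$ and at $\infty$. It is *eligible* if it satisfies the conditions of [2, 6]:

$$\begin{aligned}
u\psi''(u)+\psi'(u)&>0, && u<1, &&\text{(3.1a)}\\
\psi'''(u)&<0, && u>0, &&\text{(3.1b)}\\
2\psi''(u)^2-\psi'(u)\psi'''(u)&>0, && u<1, &&\text{(3.1c)}\\
\psi''(u)\psi'(\beta u)-\beta\psi'(u)\psi''(\beta u)&>0, && u,\beta>1. &&\text{(3.1d)}
\end{aligned}$$

We always assume (3.1a). The lower bounds need none of the other three conditions. Condition (3.1a) says that

$$\varphi(u):=-u\psi'(u)$$

decreases on $(0,1]$. Note that $\varphi$ is positive on $(0,1)$ and negative on $(1,\infty)$. The condition also gives $\psi(\sqrt{u_1u_2})\le\frac12(\psi(u_1)+\psi(u_2))$ [2].

Let $\varrho$ be the inverse of $\psi$ on $[1,\infty)$, and $\rho$ the inverse of $-\frac12\psi'$ on $(0,1]$. For eligible $\psi$, Theorem 3.2 in [2] shows that after every update

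$$\Psi(v)\le\Psi_0:=n\psi(\lambda\varrho(\sigma))=O(n). \tag{3.2}$$

We say that $\psi$ has quadratic growth and barrier degree $q\ge1$, or briefly *degree $q$*, if $\psi''(u)=\Theta(1+u^{-q-1})$ on $(0,\infty)$. Table 1 lists the seven eligible functions treated in [6].

| $i$ | $\psi_i(u)$ | degree |
|---|---|---|
| 1 | $\frac{u^2-1}2-\log u$ | $1$ |
| 2 | $\frac{u^2-1}2+\frac{u^{1-q}-1}{q(q-1)}-\frac{q-1}q(u-1)$ | $q$ |
| 3 | $\frac12(u-\frac1u)^2$ | $3$ |
| 4 | $\frac{u^2-1}2+\exp(\frac1u-1)-1$ | – |
| 5 | $\frac{u^2-1}2-\int_1^u\exp(\frac1\xi-1)\,d\xi$ | – |
| 6 | $\frac{u^2-1}2+\frac{u^{1-q}-1}{q-1}$ | $q$ |
| 7 | $u-1+\frac{u^{1-q}-1}{q-1}$ | – |

TABLE 1. The kernel functions of [6], with $q>1$ fixed.

### 3.1. The polygon of iterates

Consider an outer iteration with $\mu=1$ whose steps have bounded growth. Join consecutive iterates by segments, and traverse a step of size $\alpha$ in *time* $\alpha$. Then $x$, $s$, $w:=xs$ and $v=\sqrt w$ are continuous functions of the time $t$, with $\dot x=\Delta x$ and $\dot s=\Delta s$. We write $\bar v$ for the value of $v$ at the beginning of the current segment. Fix $V\ge\Lambda$ with $v\le Ve$ at $t=0$.

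**Lemma 3.1.** *Each coordinate has the following properties.*

*(a) On each segment, $-2<\alpha\varphi(\bar v)/\bar v^2\le2\Lambda-2$.*

*(b) At all times $v\le V$.*

*(c) Let $0<\ell<1$. Wherever $v>\Lambda\ell$, one has $\frac d{dt}\log w\le\varphi(\ell)/\ell^2$. Hence, for $t'\le t''$,*

$$v(t'')\le\max\{v(t'),\Lambda\ell\}\exp\Big(\frac{\varphi(\ell)}{2\ell^2}(t''-t')\Big).$$

*Proof.* At the beginning of a segment, (2.1) gives $\Delta x/x+\Delta s/s=\varphi(\bar v)/\bar v^2$. This proves (a).

Along the segment $\log w$ is concave, with initial slope $\varphi(\bar v)/\bar v^2$, and $v\le\Lambda\bar v$. Thus $v\le\bar v$ if $\bar v\ge1$, and $v\le\Lambda$ otherwise. This proves (b).

If $v>\Lambda\ell$, then $\bar v>\ell$, so the initial slope is at most $\varphi(\ell)/\ell^2$. This proves (c). □

### 3.2. Inputs and chains

We specify our examples by equations $s_i=x_i-y_i$. The *input* $y_i$ is an affine function of the other components of $x$. Put $z_i=x_i+s_i=2x_i-y_i$. On the polygon $\min\{x_i,s_i\}\le V$, and therefore

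$$(y_i)_+\le x_i\le(y_i)_++V,\qquad |y_i|\le z_i\le|y_i|+2V,\qquad x_i\le V^2/|y_i|\ \text{ if }y_i<0. \tag{3.3}$$

A coordinate with input $0$ is *idle*. It satisfies $x_i=s_i=v_i$ and $\dot v_i=-\frac12\psi'(\bar v_i)$.

Coordinates $1,\dots,k$ form a *chain* if $y_{j+1}$ equals $z_j$ minus a constant for each $j<k$. For any direction with $\dot s=M\dot x$ we have $4\dot x_i\dot s_i=\dot z_i^2-\dot y_i^2$, so in a chain

$$4\sum_{i\le j}\dot x_i\dot s_i=\dot z_j^2-\dot y_1^2. \tag{3.4}$$

Finally, let $\xi$ and $y$ be real numbers. Projecting $\xi$ onto the interval between $0$ and $y$ gives

$$\xi=\pi y+f,\qquad 0\le\pi\le1,\qquad f^2\le\big(\xi(\xi-y)\big)_+,\qquad \big(\xi(\xi-y)\big)_-\le y^2/4. \tag{3.5}$$

## 4. Analysis of the algorithm on a cyclic problem

The construction rests on the following effect. If $s_i$ oscillates $2^k$ times within a short time and in far fewer than $4^k$ steps, then the terms $\alpha^2\Delta x_i\Delta s_i$ make $v_i$ small. The search direction then raises $v_i$ again. We amplify this rise by a factor of order $2^k$ and use it to make the next group of coordinates oscillate. A *gate* in front of each group prevents the amplifications from multiplying around the cycle, and so keeps the handicap at $O(4^k)$.

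### 4.1. The problem

We first fix constants. Put $u_*=\varrho(8\sigma)$, choose $u_0$ with $\max\{1,u_*/\lambda\}<u_0<u_*$, and let $V=\max\{\Lambda,\lambda u_0\}$. For $0<b<1/(3\Lambda)$ put $\varphi_0=\varphi(2b)$ and $T_0=b^2/\varphi_0$. Since $T_0\to0$ as $b\to0$, we can fix $b$ such that

$$\psi(3\Lambda b)>8\sigma,\qquad T_0\le1,\qquad 4\Lambda T_0V\psi'(V)\le1,\qquad T_0\psi'(V)<\lambda u_0-u_*. \tag{4.1}$$

Let $R$ be the value of $\varphi(\ell)/\ell^2$ at $\ell=b/(4\Lambda)$, and put

$$\eta=\min\Big\{\frac b{70},\frac{\varphi_0}{13bR}\Big\},\qquad C=\frac{10V}\eta .$$

Choose $\zeta\in(0,\frac12]$ and $c_0>0$ with

$$\psi(u_0)+2\zeta\psi\Big(\frac b{2\lambda}\Big)\le8\sigma,\qquad c_0\Lambda^4V^2\le b\eta,\qquad\frac2{81c_0}>1+2\log\frac{4V}b. \tag{4.2}$$

Now let $k$ be an integer that is sufficiently large in terms of these constants, and set

$$n=8k,\qquad m=\lceil\zeta k\rceil,\qquad c_j=9V2^{k-j}-2V\quad(1\le j\le k),\qquad L=c_1/\eta .$$

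Then $c_{j+1}=c_j/2-V$, $c_k=7V$, $c_1\ge2^kV$ and $L=\Theta(2^k)$.

The problem has $2k-6$ idle coordinates and three *stages*, indexed by $r$ modulo 3. Stage $r$ consists of the following $2k+2$ coordinates.

| coordinates | component of $x$ | input |
|---|---|---|
| one gate | $g_r$ | $7V-z_{r-1,k}-Lo_r$ |
| $k$ cells | $a_{r,1},\dots,a_{r,k}$ | $-g_r$ |
| one output | $o_r$ | $L(b-a_r+g_r)-Co_{r-1}$ |
| a chain of length $k$ | $x_{r,1},\dots,x_{r,k}$ | $y_{r,1}=o_r-5\eta L$, and $y_{r,j+1}=z_{r,j}-(c_j-c_{j+1})$ |

Here $a_r=\frac1m\sum_{i\le m}a_{r,i}$. This defines $M$ and $h$.

**Lemma 4.1.** *$M$ is a $P$-matrix with handicap $O(4^k)$.*

*Proof.* In this proof we delete the constant terms from the inputs, so that $s=Mx$. Let $x\in\mathbf R^n$ satisfy $\sum_i(x_is_i)_+\le1$. Put $H=L/\sqrt m$ and $X=\max_r|o_r|$. For large $k$ we have $H\ge\sqrt m$ and $L>8C^2$.

By (3.4), $|z_{r,j}|\le X+2$. Applying (3.5) to the first $m$ cells and averaging, we get $a_r=-\pi_rg_r+f_r$ with $0\le\pi_r\le1$ and $|f_r|\le m^{-1/2}$. Thus $|Lf_r|\le H$. The products $x_is_i$ of the gate and of the output are

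$$G_r=g_r(g_r+z_{r-1,k}+Lo_r),\qquad P_r=o_r\big(o_r-L(1+\pi_r)g_r+Lf_r+Co_{r-1}\big).$$

Both are at most 1.

Suppose that $X>32C^2H$. We claim that if $|o_r|\ge X/(4C^2)$, then $o_{r-1}$ has the opposite sign and $|o_{r-1}|\ge|o_r|/(2C)$. By symmetry assume $o_r>0$, so that $o_r\ge8H$. If the claim fails, then $Co_{r-1}>-o_r/2$, and $P_r\le1$ gives

$$L(1+\pi_r)g_r\ge o_r/2-H-1/o_r\ge2H .$$

Hence $g_r\ge m^{-1/2}$. Now $G_r\le1$ gives $Lo_r\le\sqrt m+X+2\le2X$. This contradicts $L>8C^2$ and proves the claim.

Start from an index with $|o_r|=X$ and apply the claim three times. It follows that $o_{r-3}=o_r$ has the sign opposite to $o_r$, which is absurd. Therefore $X=O(H)$.

The terms containing $Lg_ro_r$ cancel in

$$(1+\pi_r)G_r+P_r=(1+\pi_r)g_r(g_r+z_{r-1,k})+o_r(o_r+Lf_r+Co_{r-1}).$$

The left side is at most 3, so $|g_r|=O(H)$. The right side is then $O(H^2)$ in absolute value. Since $G_r,P_r\le1$, both are at least $-O(H^2)$. Each cell has product at least $-g_r^2/4$. By (3.4), the products in each chain add up to at least $-X^2/4$. Consequently

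$$x^TMx\ge-O(kH^2)=-O(4^k).$$

These estimates also bound every component of $x$. If no product $x_is_i$ is positive, they apply to all multiples of $x$, and so $x=0$. Thus $M$ is a $P$-matrix, and the bound on the handicap follows by homogeneity. □

We start with $\mu^0=\lambda^2$ and use Proposition 2.2 to prescribe $v^0$. It equals $u_0$ on $k$ of the idle coordinates, $b/(2\lambda)$ on the first $m$ cells of stage 1, and 1 elsewhere. By (4.2), $\Psi(v^0)\le8\sigma k=\tau$, so this point is admissible. After the first update we have $\mu=1$ and $v=\lambda v^0\le Ve$. Hence Section 3.1 applies.

Two cells of one stage with equal products have equal components of $x$ and $s$, and by (2.1) equal directions. The first $m$ cells of stage $r$ therefore agree at all times. We denote their common value of $v$ by $v_r$, and we put $U_r=o_r/L$.

### 4.2. The gates

We call gate $r$ *closed* when $U_{r-1}\le3\eta$.

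**Lemma 4.2.** *At every time the following statements hold.*

*(a) $g_r\le8V$. If $U_{r-1}\ge\eta$, then $Lo_r\le V$.*

*(b) If gate $r$ is closed, then its component of $s$ is at least $c_1$.*

*(c) $U_r=(b-v_r-CU_{r-1})_++O(1/L)$.*

*(d) Gate $r$ is closed if $v_{r-1}\ge b-2\eta$, and also if $v_{r+1}\le b-\eta$.*

*Proof.* We use (3.3) throughout.

(a) The input of the gate is at most $7V$, so $g_r\le8V$. If $U_{r-1}\ge\eta$, the input of $o_r$ is at most $L(b+8V-10V)\le-LV$. Hence $o_r\le V/L$.

(b) We have $z_{r-1,1}\ge|y_{r-1,1}|\ge2\eta L=2c_1$ and $z_{r-1,j+1}\ge z_{r-1,j}-(c_j-c_{j+1})$. Thus $z_{r-1,k}\ge c_1+7V$, and the input of the gate is at most $-c_1$.

(c) If $U_{r-1}\ge\eta$, the positive part vanishes and (a) applies. Otherwise the gate is closed, and $g_r=O(1/L)$ by (b). Since $a_r\le v_r\le a_r+g_r$, the formula follows from (3.3) for the output.

(d) Suppose that $U_{r-1}>3\eta$. Since $r-2\equiv r+1$, part (c) gives $b-v_{r-1}-CU_{r+1}>2\eta$. So $v_{r-1}<b-2\eta$ and $U_{r+1}<b/C\le\eta/10$. Also $U_r=O(1/L)$ by (a). Part (c) for stage $r+1$ now gives $b-v_{r+1}\le U_{r+1}+O(1/L)<\eta$. □

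### 4.3. The cycle

For the next three lemmas we make an assumption that will lead to a contradiction.

**(A)** *The first outer iteration ends at a finite time $T$, and every time interval of length at most 1 meets at most $c_04^k$ segments.*

We first show that cells recover behind a closed gate.

**Lemma 4.3.** *Let gate $r$ be closed on $[t',t'']$, where $t''-t'\le1$. Suppose that $\min\{v_1,v_2,v_3\}\le b$ on $[0,t'']$. Then*

$$v_r(t'')^2\ge\min\{4b^2,\ v_r(t')^2+\varphi_0(t''-t')\}-b\eta .$$

*Proof.* Consider a segment that meets $(t',t'')$ and begins at time $\bar t$. Some coordinate has $\bar v\le b$, so Lemma 3.1(a) gives $\alpha\le2\Lambda T_0$.

By Lemma 4.2(b) and bounded growth, the gate has $s\ge c_1/\Lambda$ at time $\bar t$. Hence $g_r\le\Lambda V^2/c_1$ at that time, and $|\alpha\dot g_r|\le\Lambda^2V2^{-k}$. On the segment, $w=v_r^2$ satisfies

$$\dot w=\varphi(\bar v_r)+2(t-\bar t)\dot a_r(\dot a_r+\dot g_r)\ge\varphi(\bar v_r)-\tfrac12(t-\bar t)\dot g_r^2 .$$

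The subtracted term has integral $(\alpha\dot g_r)^2/4$ over the whole segment. By (A) and (4.2), these integrals add up to at most $b\eta$.

If $\bar v_r\le2b$ for all these segments, then $\varphi(\bar v_r)\ge\varphi_0$, and integration from $t'$ proves the lemma. Otherwise we integrate from the beginning of the last segment with $\bar v_r>2b$. On that segment

$$\bar v_r^2+(t-\bar t)\varphi(\bar v_r)\ge4b^2 .$$

This is clear for $\bar v_r\le1$. For $\bar v_r>1$ the left side is at least $1-2\Lambda T_0V\psi'(V)\ge\frac12>4b^2$. On the later segments $\varphi(\bar v_r)>0$. Hence $w(t'')\ge4b^2-b\eta$. □

The next lemma shows that a falling output pushes down the cells of the following stage.

**Lemma 4.4.** *Let $I$ be a time interval of length at most $\min\{1,1/R\}$ on which $U_r$ moves from $6\eta$ to $4\eta$ without going below $4\eta$. Then each cell of stage $r+1$ has $v\le b/4$ at some time in $I$.*

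*Proof.* A *$j$-sweep* is a time interval at whose two ends $y_{r,j}$ takes the values $c_j$ and $-c_j$, in either order. The interval $I$ is a 1-sweep.

By (3.3), $z_{r,j}\ge c_j$ at the ends of a $j$-sweep, and $z_{r,j}\le2V$ at some interior time. So for $j<k$ we have $y_{r,j+1}\ge c_{j+1}$ at the ends and $y_{r,j+1}\le-c_{j+1}$ at that interior time. Each $j$-sweep therefore contains two $(j+1)$-sweeps with disjoint interiors. Hence $I$ contains $2^{k-1}$ $k$-sweeps with disjoint interiors.

By Lemma 4.2(a), $Lo_{r+1}\le V$ on $I$. Thus $g_{r+1}\le V$ at the ends of each $k$-sweep, and $g_{r+1}\ge4V$ somewhere inside it. A cell of stage $r+1$ has $g_{r+1}\le s\le g_{r+1}+V\le9V$. It follows that the total variation of its component $s$ over $I$ is at least $2^{k+1}V$.

Suppose that this cell has $v>b/4$ throughout $I$. The segments divide $I$ into at most $c_04^k$ pieces. On each piece, $\log w$ has derivative at most $R$ by Lemma 3.1(c). Its second derivative is at most $-(\dot s/s)^2\le-\dot s^2/(81V^2)$. So if $s$ changes by $D$ on a piece of length $t$, then $\log w$ changes by at most $Rt-D^2/(162V^2)$.

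By the Cauchy–Schwarz inequality, $\sum D^2\ge4V^2/c_0$. Over $I$, therefore, $\log w$ falls by at least $2/(81c_0)-1$. By (4.2) this exceeds $2\log(4V/b)$, which is impossible for $b/4<v\le V$. □

We call stage $r$ *active* at time $t_0$ if

- $v_r(t_0)\le b/2$ and $v_{r-1}(t_0)\ge b-\eta$;
- $\min\{v_1,v_2,v_3\}\le b$ on $[0,t_0]$;
- either $t_0=0$, or all $k$ cells of stage $r$ have $v\le b/2$ at time $t_0$.

**Lemma 4.5.** *If stage $r$ is active at time $t_0$, then stage $r+1$ is active at some time $t_1$ with $t_0+1/R\le t_1<T$.*

*Proof.* Let $t_1$ be the largest $t\le\min\{t_0+T_0,T\}$ such that $v_r\le b-\eta$ on $[t_0,t]$.

*Step 1: Gates $r-1$ and $r$ are closed on $[t_0,t_1]$.* For gate $r-1$ this follows from Lemma 4.2(d). Lemma 4.3 then gives, for $t\in[t_0,t_1]$,

$$v_{r-1}(t)^2\ge\min\{4b^2,\ (b-\eta)^2+\varphi_0(t-t_0)\}-b\eta\ge(b-2\eta)^2. \tag{4.3}$$

So gate $r$ is closed as well. We apply Lemma 4.3 to stage $r$ on $[t,t_1]$. Since $v_r(t_1)^2+b\eta<b^2$, it yields

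$$\varphi_0(t_1-t)\le(b-\eta)^2+b\eta-v_r(t)^2<b^2. \tag{4.4}$$

In particular $t_1<t_0+T_0$.

*Step 2: $\Psi>\tau$ at time $t_1$.* If $t_0=0$, then $k$ idle coordinates still have $v\ge\lambda u_0-\frac12T_0\psi'(V)>u_*$. Hence $\Psi>8\sigma k=\tau$.

If $t_0>0$, we use Lemma 3.1(c) with $\ell=2b$. All $k$ cells of stage $r$ have $v\le2\Lambda b\exp(1/8)<3\Lambda b$, and $\Psi>\tau$ by (4.1).

In both cases $t_1<T$. By the choice of $t_1$ it follows that $v_r(t_1)=b-\eta$.

*Step 3: The output of stage $r$ falls.* Choose $t'\in(t_0,t_1)$ with $v_r(t')=b-7\eta\ge0.9b$. Since $2\log1.8>1$, Lemma 3.1(c) with $\ell=b/(4\Lambda)$ gives $t'-t_0\ge1/R$. From (4.4) we get

$$t_1-t'\le13b\eta/\varphi_0\le1/R .$$

For $t\in[t',t_1]$ we have $\varphi_0(t-t_0)\ge13b\eta$, so (4.3) gives $v_{r-1}(t)\ge b$. By Lemma 4.2(c), on this interval

$$U_{r-1}=O(1/L),\qquad U_r=b-v_r+O(1/L).$$

Thus $U_r(t')>6\eta$ and $U_r(t_1)<4\eta$.

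*Step 4: Stage $r+1$ is active.* Lemma 4.4 applies to a subinterval of $[t',t_1]$. Each cell of stage $r+1$ therefore has $v\le b/4$ at some time in $[t',t_1]$. By Lemma 3.1(c), it has $v\le\frac b4\exp(1/2)<b/2$ at time $t_1$. Moreover $v_r(t_1)=b-\eta$, and $v_r\le b$ on $[t_0,t_1]$. □

**Theorem 4.6.** *Let $\psi$ be a kernel function satisfying (3.1a). There is a constant $c>0$ with the following property. For every sufficiently large $\kappa$ there are an LCP of dimension $n=O(\log\kappa)$, whose matrix is a $P$-matrix in $P_*(\kappa)$, and an admissible starting point such that, if all steps have bounded growth, the first outer iteration either never ends or contains at least $c\kappa$ consecutive steps whose sizes add up to at most 1.*

*Proof.* By Lemma 4.1 we can choose $k$ with $4^k=\Theta(\kappa)$ and $M\in P_*(\kappa)$. Stage 1 is active at time 0. Under (A), Lemma 4.5 produces infinitely many times in $[0,T)$ at mutual distance at least $1/R$. So (A) is false.

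If the outer iteration ends, then some interval of length at most 1 meets more than $c_04^k$ segments. All of them except the first and the last lie inside this interval. □

In particular, a run with bounded growth whose step sizes all exceed $1/(c\kappa)$ cannot terminate on this problem.

## 5. Iteration bounds for row-scaled and triangular problems

In this section we consider matrices with

$$\operatorname{diag}(\omega)M\in P_*(\kappa_0)\quad\text{for some }\omega\in[1,\chi]^n. \tag{5.1}$$

By Definition 2.1 such a matrix lies in $P_*(\kappa)$ with $1+4\kappa=\chi(1+4\kappa_0)$. The bounds that follow from [6] are thus linear in $\chi$.

### 5.1. An upper bound

We define the step size

$$\hat\alpha=\frac1{(1+2\kappa_0)\,\psi''(\rho(2\hat\delta))},\qquad
\hat\delta=\frac12\max\Big\{\|\psi'(v)\|_\infty,\frac{\|d_x\|_\infty}{1+2\kappa_0},\frac{\|d_s\|_\infty}{1+2\kappa_0}\Big\}. \tag{5.2}$$

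It uses neither $\omega$ nor $\chi$. The weights occur only in the analysis, through

$$\Psi_\omega=\sum_i\omega_i\psi(v_i),\qquad\delta_\omega^2=\frac14\sum_i\omega_i\psi'(v_i)^2 .$$

**Lemma 5.1.** *Let $\psi$ be eligible and assume (5.1). The step $\hat\alpha$ has bounded growth with $\Lambda=2$, and it decreases $\Psi_\omega$ by at least*

$$\frac{\delta_\omega^2}{(1+2\kappa_0)\,\psi''(\rho(2\delta_\omega))}.$$

*Moreover $\delta_\omega\ge\frac12\psi'(\varrho(\Psi_\omega))$.*

*Proof.* Since $d_{xi}d_{si}\le\psi'(v_i)^2/4$, condition (5.1) gives $\sum_i\omega_id_{xi}d_{si}\ge-4\kappa_0\delta_\omega^2$. Hence

$$\sum_i\omega_i(d_{xi}^2+d_{si}^2)\le4(1+2\kappa_0)\delta_\omega^2 ,$$

and $\hat\delta\le\delta_\omega$ because $\omega\ge e$.

We have $v_i\ge\rho(\hat\delta)$. The mean value theorem and (3.1b) give

$$\hat\alpha\max\{|d_{xi}|,|d_{si}|\}\le\frac{2\hat\delta}{\psi''(\rho(2\hat\delta))}\le\rho(\hat\delta)-\rho(2\hat\delta).$$

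So $v_i+\hat\alpha d_{xi}$ and $v_i+\hat\alpha d_{si}$ lie in $[\rho(2\hat\delta),2v_i]$, which proves bounded growth. The new value of $v_i$ is the geometric mean of these two numbers. By (3.1a) and Taylor's theorem, $\Psi_\omega$ changes by at most

$$-2\hat\alpha\delta_\omega^2+\hat\alpha^2(1+2\kappa_0)\psi''(\rho(2\hat\delta))\delta_\omega^2=-\hat\alpha\delta_\omega^2 .$$

The stated decrease follows, since $\psi''\circ\rho$ is increasing.

For the last assertion put $F(\xi)=\psi'(\varrho(\xi))^2$. Then $F(0)=0$ and $F'=2\psi''\circ\varrho$, so $F$ is concave and $F'\le2\psi''(1)$. For $u\ge1$ we have $\psi'(u)^2=F(\psi(u))$. For $u<1$, (3.1b) gives $\psi'(u)^2\ge2\psi''(1)\psi(u)\ge F(\psi(u))$. By concavity and $\omega\ge e$,

$$4\delta_\omega^2\ge\sum_i\omega_iF(\psi(v_i))\ge\sum_iF(\omega_i\psi(v_i))\ge F(\Psi_\omega).\qquad\square$$

**Theorem 5.2.** *Let $\psi$ be eligible and assume (5.1). Let $\beta>0$ and $0<\gamma\le1$ satisfy*

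$$\frac{\delta^2}{\psi''(\rho(2\delta))}\ge\beta\xi^{1-\gamma}\quad\text{whenever }1\le\xi\le\chi\Psi_0\text{ and }\delta\ge\tfrac12\psi'(\varrho(\xi)). \tag{5.3}$$

*With the step size (5.2), each outer iteration has at most $(1+2\kappa_0)(\chi\Psi_0)^\gamma/(\beta\gamma)$ inner iterations. If $\psi$ has degree $q$, this gives the bound*

$$O\Big((1+2\kappa_0)(\chi n)^{\frac{q+1}{2q}}\Big).$$

*Proof.* After an update $\Psi_\omega\le\chi\Psi_0$, and before each inner iteration $\Psi_\omega\ge\Psi>1$. By Lemma 5.1, each step lowers $\Psi_\omega$ by at least $\beta\Psi_\omega^{1-\gamma}/(1+2\kappa_0)$. By concavity it lowers $\Psi_\omega^\gamma$ by at least $\beta\gamma/(1+2\kappa_0)$. This proves the first bound.

For degree $q$, in the range of (5.3) we have $\delta=\Omega(\sqrt\xi)$, $\rho(2\delta)=\Theta(\delta^{-1/q})$ and $\psi''(\rho(2\delta))=\Theta(\delta^{1+1/q})$. So (5.3) holds with $\gamma=(q+1)/(2q)$ and a constant $\beta$. □

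For triangular matrices, $\chi$ can be expressed through the handicap.

**Lemma 5.3.** *A triangular matrix $M\in P_*(\kappa)$ with positive diagonal satisfies (5.1) with $\chi=1+4\kappa$ and $1+4\kappa_0=n^2$.*

*Proof.* Replacing $M$ by $DMD$, with $D$ positive diagonal, does not change the set of vectors $x(Mx)$. We may thus assume that $M=I-B$ with $B$ strictly lower triangular. Put $y=Bx$.

For $\pi\in[0,1]^n$, the solution of $x=\pi y+f$ has $y=A(\pi)f$, where $A(\pi)=B(I-\operatorname{diag}(\pi)B)^{-1}$. The entry $A_{ij}(\pi)$ is a sum over increasing index sequences from $j$ to $i$. It is affine in each $\pi_l$ and depends only on those with $j<l<i$. Let $\bar A_{ij}=\max_\pi|A_{ij}(\pi)|$. This maximum is attained at a 0–1 vector.

Fix $i_0<\dots<i_p$ with $p\ge1$. Strictly between $i_{j-1}$ and $i_j$, give $\pi$ values in $\{0,1\}$ that maximize $|A_{i_ji_{j-1}}|$. Put $\pi_{i_p}=\frac12$ and $\pi_l=0$ for $l>i_p$, and let $f$ be the $i_0$-th unit vector.

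For any 0–1 values of $\pi_{i_1},\dots,\pi_{i_{p-1}}$, the vector $x(Mx)$ equals 1 at $i_0$, equals $-A_{i_pi_0}^2/4$ at $i_p$, and vanishes elsewhere. Hence $|A_{i_pi_0}|\le2\sqrt\chi$. The coefficient of $\pi_{i_1}\cdots\pi_{i_{p-1}}$ in $A_{i_pi_0}$ is $\prod_jA_{i_ji_{j-1}}$, and it is an alternating sum of $2^{p-1}$ such values. Therefore

$$\prod_{j=1}^p\tfrac12\bar A_{i_ji_{j-1}}\le\sqrt\chi .$$

Let $u_i$ be the largest such product over sequences ending in $i$, the empty product included. Then $1\le u_i\le\sqrt\chi$ and $\bar A_{ij}u_j\le2u_i$.

Now decompose an arbitrary $x$ by (3.5). For each $i$,

$$\frac{(x_i(Mx)_i)_-}{u_i^2}\le\frac{y_i^2}{4u_i^2}\le\Big(\sum_j\frac{|f_j|}{u_j}\Big)^2\le n\sum_j\frac{(x_j(Mx)_j)_+}{u_j^2}.$$

Summing over $i$ proves the lemma with $\omega_i=\chi/u_i^2$. □

### 5.2. A lower bound

**Theorem 5.4.** *Let $\psi$ be a kernel function satisfying (3.1a). There is a constant $C_1$ with the following property. Let $\chi\ge1$, $n\ge2$ and $n\ge C_1\log(\chi n)$. Then there are an LCP with a unit triangular matrix satisfying (5.1) with $\kappa_0=0$, and an admissible starting point, such that the first outer iteration needs*

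$$\Omega\Big(\frac Q{\rho(Q)}\Big),\qquad Q=\sqrt{\frac{\chi n}{\log(\chi n)}},$$

*steps if all steps have bounded growth.*

*Proof.* Put $\ell=\rho(Q)$, so that $\varphi(\ell)=2Q\ell$. Since $Q\ge1$, (3.1a) gives $Q\ell\ge\rho(1)$. Let

$$\Gamma=\sqrt{\chi n},\qquad k=\lceil5\log(\chi n)\rceil,\qquad V=\max\{\Lambda,\lambda\varrho(\sigma)\},\qquad c_j=\Gamma V(3/4)^{j-1},$$

and $u_1=\sqrt\lambda\,\varrho(\sigma)$. For large $C_1$ we have

$$k\le n/2,\qquad(n-k)\psi(u_1)>\tau,\qquad\tfrac32\Lambda c_k\le\ell .$$

Take $n-k$ idle coordinates, and let $u$ be the mean of their components of $x$. Add a chain with $y_1=\Gamma u$ and $y_{j+1}=z_j-c_{j+1}$. The matrix is unit triangular.

Give weight $\chi$ to the idle coordinates and weight 1 to the chain. By (3.4), every direction satisfies

$$\sum_i\omega_i\dot x_i\dot s_i\ge\chi(n-k)\dot u^2-\Gamma^2\dot u^2/4\ge0 .$$

This is (5.1) with $\kappa_0=0$.

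Start with $\mu^0=\lambda^2$ and $v^0=\varrho(\sigma)e$, so that $\Psi(v^0)=\tau$. After the update $\mu=1$, and the idle coordinates agree at all times. Before the outer iteration can end, $u$ must fall from $\lambda\varrho(\sigma)$ to $u_1$. Cut the polygon when this first happens, and let $N$ be the number of its segments. Shortening the last step preserves bounded growth. Since $\dot u\le-\frac12\psi'(u_1)$,

$$\sum\alpha=O(1),\qquad\sum\alpha|\dot y_1|=\Omega(\Gamma). \tag{5.4}$$

Consider one step, and let $E$ be the sum of $d_{xj}^2+d_{sj}^2$ over the chain. By (3.4), $\dot y_1^2\le\dot y_j^2+2E$ for every $j$. There are two cases at the beginning of the step.

If some $j$ has $|y_j|<\frac23z_j$, then $\frac15<x_j/s_j<5$. Hence $\dot y_j^2\le(x_j/s_j+s_j/x_j)E\le6E$.

Otherwise induction gives $|y_j|\le c_j$ and $z_j\le\frac32c_j$ for all $j$. Bounded growth then gives $\alpha|\dot y_k|\le\Lambda z_k\le\ell$.

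In both cases

$$(\alpha\dot y_1)^2\le8\alpha^2E+\ell^2. \tag{5.5}$$

Let $w$ and $w^+$ be the products of a chain coordinate before and after the step. From $w^+=w+\alpha\varphi(\bar v)+\alpha^2d_xd_s$ and Lemma 3.1(a) we obtain

$$\alpha^2(d_x^2+d_s^2)=2(w-w^+)+\alpha\varphi(\bar v)\Big(2+\frac{\alpha\varphi(\bar v)}w\Big)\le2(w-w^+)+2\Lambda\alpha(\varphi(\bar v))_+ .$$

Furthermore $\alpha(\varphi(\bar v))_+\le\alpha\varphi(\ell)+2\Lambda\ell^2$. This follows from (3.1a) if $\bar v\ge\ell$, and from Lemma 3.1(a) if $\bar v<\ell$.

We sum over the chain and over the steps. With (5.4), (5.5) and the Cauchy–Schwarz inequality, this gives

$$\Gamma^2/N=O\big(k(1+Q\ell+N\ell^2)\big).$$

Since $\Gamma^2/k=\Theta(Q^2)$ and $Q\ell\ge\rho(1)$, the number $X=N\ell/Q$ satisfies $1=O(X+X^2)$. Hence $N=\Omega(Q/\ell)$. □

### 5.3. Application to the seven kernel functions

For degree $q$, and also for $\psi_7$, we have $\rho(Q)=\Theta(Q^{-1/q})$.

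For $\psi_4$ and $\psi_5$ we have $\psi''\ge1$, and for large arguments $\rho(Q)=\Theta(1/\log Q)$ and $\psi''(\rho(2\delta))=O(\delta\log^2\delta)$. So (5.3) holds with $\gamma=\frac12$ and $1/\beta=O(\log^2(\chi n))$.

For every eligible function the left side of (5.3) increases with $\delta$ [6, Thm. 4.8]. Hence $\gamma=1$ with a constant $\beta$ is always possible.

Table 2 collects the results for $\kappa_0=0$, where we write $\nu=\chi n$.

| $i$ | [6] with $1+4\kappa=\chi$ | Theorem 5.2 | Theorem 5.4 |
|---|---|---|---|
| 1 | $O(\chi n)$ | $O(\nu)$ | $\Omega(\nu/\log\nu)$ |
| 2, 6 | $O(\chi n^{\frac{q+1}{2q}})$ | $O(\nu^{\frac{q+1}{2q}})$ | $\Omega((\nu/\log\nu)^{\frac{q+1}{2q}})$ |
| 3 | $O(\chi n^{2/3})$ | $O(\nu^{2/3})$ | $\Omega((\nu/\log\nu)^{2/3})$ |
| 4, 5 | $O(\chi\sqrt n\log^2n)$ | $O(\sqrt\nu\log^2\nu)$ | $\Omega(\sqrt{\nu\log\nu})$ |
| 7 | $O(\chi n)$ | $O(\nu)$ | $\Omega((\nu/\log\nu)^{\frac{q+1}{2q}})$ |

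TABLE 2. Inner iterations per large update for row-scaled monotone matrices and steps of bounded growth.

Call an exponent $p$ *attainable* on a class of matrices if some step-size rule of bounded growth completes every outer iteration within $O(n^{O(1)}(1+\kappa)^p)$ steps. This must hold for all $\kappa$, all $P_*(\kappa)$ problems in the class, and all admissible starting points.

**Corollary 5.5.** *Let $\psi$ be a fixed eligible kernel function.*

*(a) On the class of all $P_*$ matrices, the least attainable exponent is 1.*

*(b) If $\psi$ has degree $q$, then on the class of triangular matrices with positive diagonal the least attainable exponent is $(q+1)/(2q)$.*

*Proof.* The exponent 1 is attained by Theorem 5.2 with $\chi=1$, $\kappa_0=\kappa$ and $\gamma=1$, as in [6]. Theorem 4.6 excludes smaller exponents, since $n=O(\log\kappa)$ there.

In (b), attainability follows from Theorem 5.2 and Lemma 5.3. Smaller exponents are excluded by Theorem 5.4 with $\chi=1+4\kappa$ and $n=\Theta(\log\kappa)$. □

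## 6. Concluding remarks

For a fixed eligible kernel function and steps of bounded growth, the exponent of $\kappa$ in the large-update bounds of [6] cannot be lowered on the full class $P_*(\kappa)$. On triangular matrices with positive diagonal, and for degree $q$, it can be lowered to the exponent that [6] obtains for $n$, and no further.

Several cases are not covered. The lower bounds say nothing about steps of unbounded growth, which a line search may produce, or about kernel functions and parameters $\theta,\sigma$ that vary with $n$ or $\kappa$. They concern a single outer iteration, and so do not contain the factor $\log(n/\epsilon)$. In Theorem 4.6 the components of $v^0$ lie between two positive constants, but the starting point is not on the central path. Finally, Table 2 leaves a gap for $\psi_7$, and we have not determined the joint dependence on $n$ and $\kappa$ for general matrices.
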